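# A Short Proof of the Wang–Li Formula for the Second-Order Contingent Derivative of a Single-Valued Perturbation Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Li showed that, in finite-dimensional multiobjective optimization, the second-order contingent derivative of the perturbation map consists of the minimal points of the corresponding derivative of the feasible set map. They assume that the feasible set map is locally Lipschitz and minicomplete, that its second-order contingent and adjacent derivatives agree, that the perturbation map is locally single-valued, and that a domination property holds. We give a two-step proof from the definitions under the same assumptions. Every point of the first derivative set is a least point of the second, so it is enough to show that the first is nonempty.

## 1. Introduction

This paper concerns the parametric problem

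$$
\text{(PVOP)}\qquad \min\ f(s,x)\quad\text{subject to}\quad s\in X(x)\subseteq R^p, \tag{1.1}
$$

with decision $s$, parameter $x\in R^n$, and objective $f:R^p\times R^n\to R^m$. Objective values are compared by a closed convex pointed cone $C\subseteq R^m$: we write $y\le_C z$ when $z-y\in C$. A point $y$ of a set $M\subseteq R^m$ is called

(i) *minimal* if $z\in M$ and $z\le_C y$ imply $z=y$;

(ii) *least* if $y\le_C z$ for every $z\in M$.

The minimal points form the set $\mathrm{Min}_C M$. Since $\le_C$ is a partial order,

$$
y\text{ is a least point of }M\quad\Longrightarrow\quad \mathrm{Min}_C M=\{y\}. \tag{1.2}
$$

The feasible set map $G$ and the perturbation map $W$ are

$$
G(x)=\{f(s,x)\mid s\in X(x)\},\qquad W(x)=\mathrm{Min}_C\,G(x). \tag{1.3}
$$

A basic question of sensitivity analysis is whether differentiation commutes with taking minimal points. Tanino [1] studied it for first-order contingent derivatives. Shi [2] gave conditions for the equality $DW=\mathrm{Min}_C DG$, and Kuk, Tanino, and Tanaka [3] developed the first-order theory further. Ward [4] announced a second-order version of one of Tanino's inclusions. Wang and Li [5, Theorem 4.10] proved the equality for second-order contingent derivatives, under the five conditions listed in Theorem 4.2 below. Later work treats variational sets [6], higher-order adjacent derivatives [7], contingent derivatives of index $\gamma$ [8], and second-order Dini derivatives under uniform Henig efficiency [9].

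Our purpose is to simplify the proof of the theorem of Wang and Li. We know of no earlier proof simpler than theirs. They establish two opposite inclusions, and one of these passes through a compact base of $C$ and a chain of relations among the derivatives of $G$, $G+C$, $W+C$, and $W$. We observe that this inclusion can be bypassed. The estimate behind the other inclusion shows that each point of the derivative of $W$ is a *least* point of the derivative of $G$. By (1.2), the theorem follows once a single such point is found, and one application of the Bolzano–Weierstrass theorem finds it. Remark 4.4 identifies what we borrow from [1, 5].

Sections 2 and 3 contain the definitions. Section 4 gives the proof, recovers the two separate inclusions of [5] under their original hypotheses, and closes with two examples.

## 2. Preliminaries

Let $F$ be a set-valued map from $R^n$ to $R^m$. Its domain is $\operatorname{dom}F=\{x\mid F(x)\ne\emptyset\}$, and its profile map is $F_+(x)=F(x)+C$. The closed unit ball of $R^m$ is denoted by $B$.

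**Definition 2.1** (see [10]). The map $F$ is *locally Lipschitz* at $x_0$ if, for some $\gamma>0$ and all $a,a'$ near $x_0$,

$$
F(a')\subseteq F(a)+\gamma\|a'-a\|B. \tag{2.1}
$$

**Definition 2.2** (see [5]). A set $M\subseteq R^m$ has the *$C$-domination property* if $M\subseteq \mathrm{Min}_C M+C$.

## 3. Second-Order Contingent Derivatives and Difference Quotients

Fix $x_0,u\in R^n$ and $y_0,v\in R^m$ with $y_0\in F(x_0)$. For $h>0$, put

$$
F_h(x)=\frac{F(x_0+hu+h^2x)-y_0-hv}{h^2}. \tag{3.1}
$$

**Definition 3.1** (see [10]). Let $x\in R^n$.

(i) A point $y$ belongs to the *second-order contingent derivative* $D^{(2)}F(x)$ if there are $h_k\to0^+$, $x_k\to x$, and $y_k\in F_{h_k}(x_k)$ with $y_k\to y$.

(ii) It belongs to the *second-order adjacent derivative* $D^{\flat(2)}F(x)$ if such $x_k$ and $y_k$ exist for every sequence $h_k\to0^+$.

These are the sets denoted by $D^{(2)}F(x_0,y_0,u,v)(x)$ and $D^{\flat(2)}F(x_0,y_0,u,v)(x)$ in [5].

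**Remark 3.2.** Since $C$ is a cone, $(F_+)_h(x)=F_h(x)+C$. Let $h_k\to0^+$ and $x_k,x_k'\to x$. The points $x_0+h_ku+h_k^2x_k$ and $x_0+h_ku+h_k^2x_k'$ tend to $x_0$. Hence an inclusion between maps, or single-valuedness, that holds near $x_0$ passes to the quotients at $(h_k,x_k)$ for large $k$. In the same way, after division by $h_k^2$, (2.1) gives

$$
F_{h_k}(x_k')\subseteq F_{h_k}(x_k)+\gamma\|x_k'-x_k\|B\quad\text{for large }k. \tag{3.2}
$$

We use these facts freely, discarding finitely many terms of a sequence when necessary.

## 4. The Second-Order Contingent Derivative of the Perturbation Map

From now on, $G$ is any set-valued map from $R^n$ to $R^m$, $W(x)=\mathrm{Min}_C G(x)$, and $y_0\in W(x_0)$. Set $\Omega=\operatorname{dom}D^{(2)}G$. Because $W\subseteq G\subseteq G_+$,

$$
D^{(2)}W(x)\subseteq D^{(2)}G(x)\subseteq D^{(2)}G_+(x),\qquad x\in R^n. \tag{4.1}
$$

**Definition 4.1** (see [5]). The map $G$ is *$C$-minicomplete by $W$ near $x_0$* if $G(a)\subseteq W(a)+C$ for all $a$ near $x_0$.

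**Theorem 4.2** (Wang and Li [5, Theorem 4.10]). *Assume that*

(i) *$G$ is locally Lipschitz at $x_0$;*

(ii) *$D^{(2)}G=D^{\flat(2)}G$;*

(iii) *$G$ is $C$-minicomplete by $W$ near $x_0$;*

(iv) *$W$ is single-valued near $x_0$;*

(v) *$D^{(2)}G_+(x)$ has the $C$-domination property for every $x\in\Omega$.*

*Then*

$$
D^{(2)}W(x)=\mathrm{Min}_C\,D^{(2)}G(x)\qquad\text{for every }x\in\Omega, \tag{4.2}
$$

*and both sides consist of a single point, the least point of $D^{(2)}G(x)$.*

*Proof.* Fix $x\in\Omega$.

*Step 1: $D^{(2)}W(x)$ is nonempty.* The set $D^{(2)}G_+(x)$ is nonempty by (4.1), so by (v) it has a minimal point $y$. By Definition 3.1 and (iii), there are $h_k\to0^+$, $x_k\to x$, $w_k\in W_{h_k}(x_k)$, and $c_k\in C$ with $w_k+c_k\to y$. Pass to a subsequence along which the bounded vectors

$$
d_k=\frac{c_k}{1+\|c_k\|}
$$

converge to some $d\in C$. Since $c_k-d_k=\|c_k\|d_k\in C$, we have $w_k+c_k-d_k\in G_{h_k}(x_k)+C$, and therefore $y-d\in D^{(2)}G_+(x)$. Minimality of $y$ gives $d=0$. Thus $c_k=d_k/(1-\|d_k\|)\to0$, so $w_k\to y$ and $y\in D^{(2)}W(x)$.

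*Step 2: every $y\in D^{(2)}W(x)$ is a least point of $D^{(2)}G(x)$.* By (4.1), $y\in D^{(2)}G(x)$. Choose $h_k\to0^+$, $x_k\to x$, and $w_k\in W_{h_k}(x_k)$ with $w_k\to y$. Given any $z\in D^{(2)}G(x)$, condition (ii) provides $x_k'\to x$ and $z_k\in G_{h_k}(x_k')$ with $z_k\to z$. By (i), and then by (iii) and (iv), for large $k$,

$$
z_k\in G_{h_k}(x_k)+\gamma\|x_k'-x_k\|B\subseteq w_k+C+\gamma\|x_k'-x_k\|B.
$$

Since $C$ is closed, $z-y\in C$.

By Step 2 and (1.2), every $y\in D^{(2)}W(x)$ satisfies $\{y\}=\mathrm{Min}_C D^{(2)}G(x)$. By Step 1, such a $y$ exists. This proves the theorem. □

Wang and Li also prove each inclusion in (4.2) under fewer assumptions. The same two steps give both statements.

**Corollary 4.3** ([5, Theorems 4.3 and 4.7]).

(a) *Under (i)–(iv), $D^{(2)}W(x)\subseteq\mathrm{Min}_C D^{(2)}G(x)$ for every $x\in R^n$.*

(b) *Under (iii) and (v), $\mathrm{Min}_C D^{(2)}G(x)\subseteq D^{(2)}W(x)$ for every $x\in\Omega$.*

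*Proof.* Step 2 uses neither (v) nor $x\in\Omega$, so it gives (a).

For (b), let $z\in\mathrm{Min}_C D^{(2)}G(x)$. By (4.1) and (v), some minimal point $y$ of $D^{(2)}G_+(x)$ satisfies $y\le_C z$. The argument of Step 1 applies to any such minimal point and needs only (iii). Hence $y\in D^{(2)}W(x)\subseteq D^{(2)}G(x)$, and minimality of $z$ gives $z=y$. □

**Remark 4.4** (comparison with earlier proofs). The idea in Step 1 of subtracting a bounded part of $c_k$ comes from the proof of [5, Proposition 3.6], whose first-order model is due to Tanino [1]. In [5] it is carried out by contradiction, with a compact base of $C$ and a threshold $\varepsilon$. Here the standard homeomorphism $c\mapsto c/(1+\|c\|)$ onto the open unit ball replaces the base, the threshold, and the contradiction.

The estimate in Step 2 is that of [5, (4.11)–(4.13)]. A related first-order use of the Lipschitz property is [11, Proposition 9.50]. In [5], the estimate is applied only to a hypothetical point below $y$, and the conclusion drawn is that $y$ is minimal. Applying it to every $z$ shows that $y$ is least, which reduces the rest of the theorem to nonemptiness.

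As a result, none of the following parts of the original proof is needed for (4.2):

- the existence of a compact base of $C$;
- the inclusion $D^{(2)}G+C\subseteq D^{(2)}G_+$ [5, Proposition 3.4];
- the identities $D^{(2)}G+C=D^{(2)}G_+$ and $\mathrm{Min}_C D^{(2)}G=\mathrm{Min}_C D^{(2)}G_+$ [5, Proposition 3.8];
- the derivative of $W_+$ [5, Remark 4.2];
- the reverse inclusion as a separate result [5, Theorem 4.7].

Step 1 rests on condition (v) and on compactness. The next two examples show that neither can be dropped. In both, the parameter is real, $x_0=0$, $y_0=0$, $u=1$, and $v=0$.

**Example 4.5** (condition (v) is omitted). Let $m=1$, $C=R_+$, and $G(t)=\{0,-|t|\}$, so that $W(t)=\{-|t|\}$. If $h_k\to0^+$ and $x_k\to x$, the point of $W_{h_k}(x_k)$ tends to $-\infty$. Therefore

$$
D^{(2)}G(x)=D^{\flat(2)}G(x)=\{0\},\qquad D^{(2)}W(x)=\emptyset,\qquad x\in R. \tag{4.3}
$$

Conditions (i)–(iv) hold, but (4.2) fails. This is a Lipschitz variant of [5, Example 4.9].

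**Example 4.6** (the objective space is infinite-dimensional). Replace $R^m$ by $\ell^\infty$, and let $C$ be the cone of nonnegative sequences. This cone is closed, convex, and pointed, and it has nonempty interior. Put

$$
w(t)=-\bigl(\max\{0,\,t-1/j\}\bigr)_{j\ge1},\qquad G(t)=\{0,w(t)\}. \tag{4.4}
$$

The function $w$ is 1-Lipschitz and $w(t)\le_C0$. Thus $W(t)=\{w(t)\}$, and (i), (iii), and (iv) hold.

Let $h_k\to0^+$ and $x_k\to x$, and let $w_k$ be the point of $W_{h_k}(x_k)$. Since $\|w(t)\|=t$ for $t>0$, we have $\|w_k\|\to\infty$. This gives (4.3), and in particular (ii).

Each fixed coordinate of $w_k$ vanishes for large $k$, so every limit of points of $G_{h_k}(x_k)+C$ lies in $C$. Conversely, each of these sets contains $C$. Hence $D^{(2)}G_+(x)=C$, which has the $C$-domination property. All five conditions hold, but (4.2) fails.
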